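# Stable initialization without linearization: worst-case perturbations of uniform-phase networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An initialization is called stable when its gradients neither grow nor shrink with depth. This describes infinitesimal changes, whereas training makes finite changes and chooses them after seeing the weights. We analyze such changes for scalar-output networks with a smooth periodic activation, such as sine, under the uniform-phase initialization of Kuang, Chickering and Lin.

First, at a fixed input, the largest increase in output over any fixed compact set of input and bias perturbations is dominated, in increasing convex order, by that of the linearized network. This holds at every width, depth and radius. It yields mean-square bounds for worst-case weight perturbations with no product of spectral norms.

Second, we prove a square-root law. For Gaussian weights, large width $N$ and $(\log N)/N\le\varepsilon\le1$, the expected worst-case effect of moving each hidden and output layer by $\varepsilon$ in operator norm is $\Theta(\sqrt N\min\{L\varepsilon,\sqrt\varepsilon\})$, at every depth $L$. Depth beyond $\varepsilon^{-1/2}$ does not increase the order of the response, although every hidden layer has the same mean-square gradient.

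Consequently, for $1\ll L\ll N$, gradient flow on the output at one input loses almost all of its squared gradient, on time average, within a vanishing distance of the initialization.

## 1 Introduction

Deep networks are usually initialized so that signals and gradients keep their size from layer to layer (Poole et al., 2016; Schoenholz et al., 2017). For sine networks, Kuang, Chickering and Lin (2026) (henceforth KCL26) achieve this exactly, at every width and depth, by drawing the biases uniformly over a period. They point out that the benefit to training is a separate hypothesis, which they test by experiment. Any theory of that benefit must describe the network at a **finite distance** from its initialization.

We study a **multilayer perceptron** of width $N$ with $L\ge1$ hidden layers:

$$
\begin{aligned}
z_0&=W_0x+b_0, & x_0&=\sigma(z_0), &&\text{the input layer;}\\
z_\ell&=W_\ell x_{\ell-1}+b_\ell, & x_\ell&=\sigma(z_\ell), &&\text{the hidden layers, } 1\le\ell\le L;\\
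f(x)&=W_{L+1}x_L+b_{L+1}\in\mathbb R, &&&&\text{the output layer.}
\end{aligned}
$$

The activation $\sigma$ is smooth and $2\pi$-periodic, $|\sigma|\le1$, and $\sigma'^2$ averages to $1/2$ over a period. The main example is $\sigma=\sin$.

Write $f$ for the network at initialization and $f_\theta$ for the network with any other parameters $\theta$. We measure the movement of layer $\ell\ge1$ by

$$
\varepsilon_\ell(\theta)=\|\Delta W_\ell\|_{\mathrm{op}}+|\Delta b_\ell|/\sqrt N,
$$

where $|\cdot|$ is the Euclidean norm. Exact control of gradients leaves two questions open.

**Can a finite change blow up?** Composing Lipschitz constants bounds the change in output using $\prod_\ell\|W_\ell\|_{\mathrm{op}}$, which is about $(2\sqrt2)^L$ at large width. Gradient moments do not rule out such growth. An optimizer could align with the top singular vectors and steer neurons to the steep part of the activation.

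**Does every layer count?** To first order, moving every layer by $\varepsilon$ can move the output by about $\sqrt N L\varepsilon$ when $L\ll N$. If this persisted, a deeper network could reach a given target with proportionally smaller changes to each layer.

We show that the answer to both questions is no, in the senses made precise below.

### 1.1 Summary of our method

**Definition 1** (after KCL26). The network has *uniform phases* if the entries of $b_0,\dots,b_L$ are independent, uniform on $[0,2\pi]$, and independent of the weights. It has the *uniform-phase initialization* if, in addition, the entries of $W_1,\dots,W_{L+1}$ are independent $\mathcal N(0,2/N)$ variables, independent of $W_0$.

The input weights and output bias are arbitrary. Other output scales multiply $f$ by a constant (Section 4.2).

Our starting point is the following fact (Lemma 2):

> Inside an expected supremum, a periodic function with a uniform phase is dominated by its own tangent line.

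The classical contraction principle would charge the *largest* slope of the activation. This fact charges the *distribution* of the slope, which is what a stable initialization calibrates. It can therefore be applied to every neuron in turn without any loss accumulating.

To show that the network responds much *less* than its linearization, we follow the set of activations that perturbations can reach. We measure this set by a Gaussian exponential functional and show that each layer shrinks the functional, up to a controlled error.

### 1.2 Contributions

1. **A comparison principle** (Theorem 1). For arbitrary weights and uniform phases, the worst-case response at a fixed input is dominated by the worst-case linear response. There is no restriction on width, depth or radius.

2. **A bound that sees only the last layers** (Theorem 2). Under the uniform-phase initialization, with probability at least $1-e^{-\sqrt N}$,
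$$
|f_\theta(\tilde x)-f(x')|\le C\sqrt N\Big(\frac1k+\sum_{\ell>L-k}\varepsilon_\ell(\theta)\Big)
$$
for all parameters $\theta$, all inputs $\tilde x,x'$, and all $k\le\min\{L,\sqrt{N/\log N}\}$. The earlier layers may be changed arbitrarily.

3. **The square-root law** (Theorem 3). For large $N$ and $(\log N)/N\le\varepsilon\le1$, a matching construction determines the expected worst-case response at every depth, up to constant factors.

4. **Gradient decay during training** (Corollary 2). For smooth Lipschitz losses and any data, the time-averaged squared gradient along gradient flow obeys a depth-independent bound after an explicit time.

### 1.3 Related work

**Perturbation bounds.** The deterministic bounds of Neyshabur et al. (2018) and Bernstein et al. (2020) contain products of spectral norms or condition numbers. For wide random ReLU networks, Allen-Zhu et al. (2019) obtain polynomial dependence on depth within a radius that shrinks polynomially with depth. Dick et al. (2026) bound first input derivatives of tanh networks independently of depth, under a width condition. Giryes et al. (2016) follow Gaussian width through random layers, allowing a growth factor at each layer. Theorem 1 requires periodicity, but has no growth factor and no width or radius condition.

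**Signal propagation and depth scaling.** At infinite width, the correlation of two fixed inputs approaches one at rate $1/\ell$ in smooth critical networks (Hayou et al., 2019). Random noise produces a square-root law in its variance (Fernandez Sarmiento, 2026). Our results concern finite width and perturbations that depend on the weights. Hanin and Nica (2020), Jelassi et al. (2023) and Chizat and Netrapalli (2024) study the depth dependence of the first gradient update in ReLU networks. Theorem 2 applies after any number of steps of any optimizer.

**Comparison inequalities.** Replacing one coordinate at a time follows the proof of the contraction principle (Ledoux and Talagrand, 1991). Lemma 2 also uses the extremality of comonotone couplings (Meilijson and Nádas, 1979). Section 3 uses Gordon's (1985, 1988) inequality inside an exponential moment, as Stojnic (2013) does. Our functional is a variant of the Wills functional (Vitale, 1996; Mourtada, 2023).

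## 2 Comparison of a network with its linearization

Fix a reference input $x$. The first lemma is the argument of KCL26 (Lemma 1), stated for preactivations.

**Lemma 1** (Decoupling). *With uniform phases, the entries of $z_0,\dots,z_L$, taken modulo $2\pi$, are independent, uniform, and independent of the weights.*

*Proof.* Given the weights and $b_0,\dots,b_{\ell-1}$, the vector $z_\ell$ is a fixed translate of $b_\ell$. ∎

For a sequence of *shifts* $u=(u_0,\dots,u_{L+1})\in(\mathbb R^N)^{L+1}\times\mathbb R$, set $\delta_{-1}=0$ and

$$
\delta_\ell=\sigma(z_\ell+W_\ell\delta_{\ell-1}+u_\ell)-\sigma(z_\ell),
\qquad F(u)=W_{L+1}\delta_L+u_{L+1}. \tag{1}
$$

Shifts account for all changes to the parameters and the input. Indeed, suppose $f_\theta$ has preactivations $\tilde z_\ell$ and activations $\tilde x_\ell$ at an input $\tilde x$. Take $u_0=\tilde z_0-z_0$, and $u_\ell=\Delta W_\ell\tilde x_{\ell-1}+\Delta b_\ell$ for $\ell\ge1$. Since $|\tilde x_{\ell-1}|\le\sqrt N$,

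$$
\delta_\ell=\tilde x_\ell-x_\ell,\qquad F(u)=f_\theta(\tilde x)-f(x),\qquad |u_\ell|\le\sqrt N\,\varepsilon_\ell(\theta)\quad(\ell\ge1). \tag{2}
$$

The linearization of $F$ at zero is $F_{\mathrm{lin}}(u)=\sum_\ell\gamma_\ell\cdot u_\ell$, where

$$
\gamma_{L+1}=1,\qquad \beta_\ell=W_{\ell+1}^\top\gamma_{\ell+1},\qquad \gamma_\ell=\sigma'(z_\ell)\odot\beta_\ell .
$$

**Lemma 2** (Contraction to the tangent line). *Let $z$ be uniform on $[0,2\pi]$, let $\beta\in\mathbb R$, and put $\varphi(s)=\beta(\sigma(z+s)-\sigma(z))$ and $\zeta=\varphi'(0)$. For every nonempty bounded $Q\subset\mathbb R^2$ and every convex nondecreasing $\Psi:\mathbb R\to\mathbb R$,*

$$
\mathbb E\,\Psi\Big(\sup_{(s,a)\in Q}[a+\varphi(s)]\Big)\le\mathbb E\,\Psi\Big(\sup_{(s,a)\in Q}[a+\zeta s]\Big).
$$

*Proof.* Let $B=|\beta|\max|\sigma'|$, and define

$$
m(t)=\sup_{(s,a)\in Q}(a+ts),\qquad A(s)=\min_{|t|\le B+1}[m(t)-ts].
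$$

The function $A$ is concave, and its slope tends to $\mp(B+1)$ as $s\to\pm\infty$. Also $A(s)\ge a$ for $(s,a)\in Q$, and $\sup_s[A(s)+ts]=m(t)$ for $|t|\le B$. It therefore suffices to compare $\sup_s[A(s)+\varphi(s)]$ with $\sup_s[A(s)+\zeta s]$. After translating $\Psi$, assume $A(0)=0$ and $\Psi(0)=0$.

Put

$$
I_+=\int_0^\infty(A'+\varphi')_+\,ds,\qquad I_-=\int_{-\infty}^0(A'+\varphi')_-\,ds .
$$

Then $\sup(A+\varphi)\le\max(I_+,I_-)$, so

$$
\Psi(\sup(A+\varphi))\le\Psi(I_+)+\Psi(I_-). \tag{3}
$$

If $\varphi(s)$ is replaced by $\zeta s$, then (3) is an equality. This is because $A(s)+\zeta s$ is concave, so one integral vanishes and the other equals the supremum. It remains to show that the replacement does not decrease $\mathbb E\Psi(I_\pm)$.

Write $g_s(t)=(A'(s)+t)_+$ and $H(t)=\int_0^\infty g_s(t)\,ds$. Both are continuous and nondecreasing in $t\in[-B,B]$. Both $I_+$ and its replacement $H(\zeta)$ lie in the interval $H([-B,B])$. For every $s$, the slope $\varphi'(s)$ has the law of $\zeta$. Hence, for $|t|\le B$,

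$$
\mathbb E(I_+-H(t))_+\le\int_0^\infty\mathbb E\big(g_s(\zeta)-g_s(t)\big)_+\,ds=\mathbb E(H(\zeta)-H(t))_+ .
$$

The equality holds because all the differences $g_s(\zeta)-g_s(t)$ have the same sign. On a compact interval, $\Psi$ is a constant plus a positive mixture of functions $(\,\cdot-c)_+$. Thus $\mathbb E\Psi(I_+)\le\mathbb E\Psi(H(\zeta))$. Reflection gives the same conclusion for $I_-$. ∎

Applying this to one neuron at a time gives the first main result.

**Theorem 1** (Comparison principle). *Fix any weights and any input, and let the phases be uniform. Let $\mathcal U$ be a nonempty compact set of shifts and $a:\mathcal U\to\mathbb R$ a continuous function, neither depending on the phases. For every convex nondecreasing $\Psi:\mathbb R\to\mathbb R$,*

$$
\mathbb E\,\Psi\Big(\sup_{u\in\mathcal U}[a(u)+F(u)]\Big)\le\mathbb E\,\Psi\Big(\sup_{u\in\mathcal U}[a(u)+F_{\mathrm{lin}}(u)]\Big).
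$$

*Proof.* For $0\le\ell\le L$, let

$$
F_\ell(u)=\beta_\ell\cdot\delta_\ell(u)+\sum_{j>\ell}\gamma_j\cdot u_j,
$$

and let $F_{-1}=F_{\mathrm{lin}}$. Then $F_L=F$.

The vector $y(u)=W_\ell\delta_{\ell-1}(u)+u_\ell$ depends on the phases only through $z_0,\dots,z_{\ell-1}$. The vectors $\beta_\ell$ and $\gamma_j$, $j>\ell$, depend on them only through $z_{\ell+1},\dots,z_L$. So $z_{\ell,i}$ enters $F_\ell$ only through the term

$$
\beta_{\ell,i}\big[\sigma(z_{\ell,i}+y_i(u))-\sigma(z_{\ell,i})\big].
$$

Condition on all other preactivations modulo $2\pi$. By Lemmas 1 and 2, replacing this term by $\gamma_{\ell,i}y_i(u)$ does not decrease $\mathbb E\Psi(\sup(a+F_\ell))$. Do this for $i=1,\dots,N$ in turn. The term $\beta_\ell\cdot\delta_\ell$ becomes $\gamma_\ell\cdot(W_\ell\delta_{\ell-1}+u_\ell)$, so $F_\ell$ becomes $F_{\ell-1}$. Downward induction on $\ell$ completes the proof. ∎

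For Gaussian weights, write $W_\ell=\sqrt{2/N}\,G_\ell$. Let $e_\ell$ be the direction of $\gamma_\ell$, or a fixed unit vector if $\gamma_\ell=0$. Since $e_{\ell+1}$ is determined by the preactivations modulo $2\pi$ and by later weights, the vectors $h_\ell=G_{\ell+1}^\top e_{\ell+1}$ are independent standard Gaussians, independent of those preactivations. Moreover,

$$
\beta_\ell=\sqrt{2/N}\,|\gamma_{\ell+1}|\,h_\ell,\qquad
|\gamma_\ell|^2=|\gamma_{\ell+1}|^2\cdot\frac2N\sum_i\sigma'(z_{\ell,i})^2h_{\ell,i}^2 . \tag{4}
$$

In particular $\mathbb E|\gamma_\ell|^2=1$, as in KCL26.

**Corollary 1** (Worst-case stability). *Fix an input $x$, and let $N$ and $L$ be arbitrary.*

*(a) With uniform phases, for every $r>0$ and every norm $\|\cdot\|$ with dual $\|\cdot\|_*$,*

$$
\mathbb E\sup_{\|v\|\le r}|f(x+v)-f(x)|^2\le2r^2\,\mathbb E\|\nabla f(x)\|_*^2 .
$$

*(b) Under the uniform-phase initialization, let $\theta$ range over parameters with the input layer unchanged and $\varepsilon_\ell(\theta)\le r_\ell$ for $1\le\ell\le L+1$. Then*

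$$
\mathbb E\sup_\theta|f_\theta(x)-f(x)|^2\le2N\Big(\sum_\ell r_\ell\Big)^2 .
$$

*Proof.* Condition on the weights and apply Theorem 1 to $f$ and $-f$, with $\Psi(t)=t_+^2$. For (a), use the shifts $(W_0v,0,\dots,0)$. For (b), use all shifts with $u_0=0$ and $|u_\ell|\le\sqrt Nr_\ell$, which suffices by (2). The linear supremum is then $\sqrt N\sum_\ell r_\ell|\gamma_\ell|$, and Minkowski's inequality applies. ∎

KCL26 match the output variance $\Sigma$ and a structure tensor $\Omega$ to the data, so that $\mathbb E|\nabla f|^2=\Sigma\operatorname{tr}\Omega$ for scalar outputs. Part (a) shows that this calibration also controls the worst input perturbation of every radius.

## 3 Theory of the square-root law

From now on we assume the uniform-phase initialization and $N\ge3$. The letters $c,C$ denote positive constants that depend only on $\sigma$ and may change between occurrences. Call an integer $k$ *admissible* if

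$$
1\le k\le\min\{L,\sqrt{N/\log N}\}.
$$

We will measure a set of displacements $\xi\in\mathbb R^N$ by

$$
\mathbb E\sup_\xi\exp\big(\lambda h\cdot\xi-\tfrac38\lambda^2|\xi|^2\big),
$$

where $h$ is standard Gaussian and $\lambda$ is a small constant. The Wills functional has $1/2$ in place of $3/8$. The smaller coefficient lets the same functional control both $h\cdot\xi$ and $|\xi|^2$.

### 3.1 One neuron

**Lemma 3** (Strict loss at one neuron). *Let $h,g$ be standard normal and $z$ uniform on $[0,2\pi]$, all independent. Put $q(y)=\sqrt2(\sigma(z+y)-\sigma(z))$. There are $\lambda\in(0,1]$ and $c>0$, depending only on $\sigma$, such that for all $s\in[0,3]$ and $\chi\in(0,5]$,*

$$
\log\mathbb E\exp\sup_{v\in\mathbb R}\Big[\lambda h\,q(sg+v)-\tfrac38\lambda^2q(sg+v)^2-\frac{\lambda v^2}{2\chi}-\frac{\lambda\chi}2\Big]\le\frac{\lambda^2s^2}8-c(s^4+\chi^2).
$$

*Proof.* Until the last step, constants do not depend on $\lambda$. The phase $z'=z+sg$ is uniform modulo $2\pi$. Put

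$$
d=q(sg),\qquad p(v)=\sqrt2(\sigma(z'+v)-\sigma(z')),\qquad \omega=p'(0).
$$

These are independent of $h$. We have $q(sg+v)=d+p(v)$, $\mathbb E\omega^2=1$ and $|d|\le C\min(1,s|g|)$. The Fourier coefficients of $\sigma$ satisfy $\sum_nn^2|\hat\sigma_n|^2=1/2$, so for some $c_0>0$,

$$
\mathbb Ed^2=4\sum_n|\hat\sigma_n|^2(1-e^{-n^2s^2/2})\le s^2-c_0s^4\qquad(0\le s\le3). \tag{5}
$$

Apply the identity $\mathbb E_h[e^{\lambda hd}\Phi(h)]=e^{\lambda^2d^2/2}\,\mathbb E_h\Phi(h+\lambda d)$. The expectation in the lemma becomes $\mathbb Ee^X$, where

$$
X=\frac{\lambda^2d^2}8+\lambda M,\qquad
M=\sup_v\Big[\Big(h+\frac{\lambda d}4\Big)p(v)-\frac{3\lambda}8p(v)^2-\frac{v^2}{2\chi}\Big]-\frac\chi2 .
$$

Let $R=1+|h|$. Since $|p(v)|\le C|v|$, we have $|M|\le C\chi R^2$. For small $\lambda$ this gives $e^{|X|}\le Ce^{h^2/8}$, and hence

$$
\mathbb E|X|^je^{|X|}\le C(\lambda^2s^2+\lambda\chi)^j\qquad(j=2,3). \tag{6}
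$$

*Step 1: the leading term is negative.* Let $M_0$ be $M$ with $\lambda=0$. As in Lemma 2,

$$
M_0+\frac\chi2\le I:=\int_0^\infty\Big(hp'(v)-\frac v\chi\Big)_+dv+\int_0^\infty\Big(-hp'(-v)-\frac v\chi\Big)_+dv .
$$

Each $p'(v)$ has the law of $\omega$, so $\mathbb EI=\chi\,\mathbb E(h\omega)^2/2=\chi/2$. The left side is at most $C|h|$, because $p$ is bounded. On the other hand, $I/h\to\infty$ as $h\to\infty$, because $\int_0^\infty(p')_+=\infty$. The inequality is therefore strict with positive probability, and

$$
\mathbb EM_0<0\qquad\text{for every }\chi>0. \tag{7}
$$

*Step 2: small $\chi$.* Suppose $\chi\le1$. Let $v_*$ attain the supremum in $M$, and put $p_*=p(v_*)$ and $H=h+\lambda d/4$. The first-order condition is

$$
v_*=\chi p'(v_*)\big(H-\tfrac34\lambda p_*\big).
$$

It gives $|v_*|+|p_*|\le C\chi R$, and then

$$
v_*=\chi\omega H+O(\chi^2R^2),\qquad p_*=\chi\omega^2H+O(\chi^2R^2).
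$$

Consequently $M=\frac\chi2(\omega^2h^2-1)+O(\chi(\lambda+\chi)R^3)$. Write $\mu_4=\mathbb E\omega^4$. Since $h$ is centered and independent of $(d,\omega)$,

$$
\begin{aligned}
\mathbb E[dp_*]&=O(\lambda\chi s^2+\chi^2s),\\
\mathbb Ep_*^2&=\mu_4\chi^2+O(\chi^2(\lambda+\chi)),\\
\mathbb EM^2&=\tfrac14(3\mu_4-1)\chi^2+O(\chi^2(\lambda+\chi)).
\end{aligned}
$$

Let $D=(\lambda+\sqrt\chi)(s^4+\chi^2)$. All three error terms are $O(D)$. Here we use $\chi^2s\le\sqrt\chi(s^4+\chi^2)$, which follows by separating the cases $s\le\sqrt\chi$ and $s>\sqrt\chi$.

Evaluating the supremum in $M_0$ at $v_*$ gives $M\le M_0+\frac\lambda4dp_*-\frac{3\lambda}8p_*^2$. Together with (5) and (7), this yields

$$
\mathbb EX\le\frac{\lambda^2}8\big(s^2-c_0s^4-3\mu_4\chi^2\big)+C\lambda^2D .
$$

Also

$$
\tfrac12\mathbb EX^2\le\frac{\lambda^2}8(3\mu_4-1)\chi^2+C\lambda^2D .
$$

By (6), the third-order Taylor remainder of $e^X$ has expectation $O(\lambda^2D)$. The terms in $\mu_4$ cancel, leaving

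$$
\mathbb Ee^X-1\le\frac{\lambda^2}8\big(s^2-c_0s^4-\chi^2\big)+C\lambda^2D .
$$

Choose $\chi_0>0$ small. For $\chi\le\chi_0$ and all sufficiently small $\lambda$, the negative terms absorb the error with room to spare.

*Step 3: the remaining $\chi$.* By (7) and continuity, $\mathbb EM_0\le-c_1<0$ on $[\chi_0,5]$. Since $M\le M_0+C\lambda$, estimate (6) gives $\mathbb Ee^X-1\le-c_1\lambda+C\lambda^2$. Fix $\lambda$ small enough that this is negative and Step 2 applies. As $s^4+\chi^2$ is bounded, the lemma follows for a suitable $c$ from $\log t\le t-1$. ∎

### 3.2 One layer

Keep this value of $\lambda$. For a bounded continuous $V:\mathbb R^N\to\mathbb R$ and $t\ge0$, define

$$
V_t(y)=\sup_{v\in\mathbb R^N}\big[V(y+v)-t\sqrt N|v|\big].
$$

This is the best value of $V$ available when a shift $v$ costs $t\sqrt N|v|$. The function $V_t$ is $t\sqrt N$-Lipschitz.

**Lemma 4** (Summing over neurons). *Let $h,g\in\mathbb R^N$ be standard Gaussian and $z$ uniform on $[0,2\pi]^N$, all independent. Put $q(y)=\sqrt2(\sigma(z+y)-\sigma(z))$ and*

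$$
V(y)=\lambda h\cdot q(y)-\tfrac38\lambda^2|q(y)|^2 .
$$

*For $\kappa\in[0,1]$ and $t=(1-\kappa)\lambda$,*

$$
\mathbb E\sup_{0\le s\le3}\exp\Big(V_t(sg)-\lambda^2\big(\tfrac18-\kappa\big)Ns^2\Big)\le\exp(C\kappa^2N+C\log N).
$$

*Proof.* By periodicity, we may restrict $v$ to $[-\pi,\pi]^N$. Given such a $v$, choose a positive multiple $\chi\le5$ of $1/N$ with $0\le\chi-|v|/\sqrt N\le1/N$. Then

$$
\frac{|v|^2}{2\chi}+\frac{N\chi}2-\sqrt N|v|=\frac{(|v|-\chi\sqrt N)^2}{2\chi}\le\frac12 ,
$$

so

$$
t\sqrt N|v|\ge\lambda\sum_i\Big(\frac{v_i^2}{2\chi}+\frac\chi2\Big)-\lambda\kappa N\chi-\frac12 .
$$

On the event $|g|\le N$, the exponent is $CN^{3/2}$-Lipschitz in $s$. We may therefore restrict $s$ to a grid of mesh $N^{-2}$, at an additive cost $C$.

There are at most $CN^3$ pairs $(s,\chi)$. For each pair, the supremum over $v$ separates into $N$ independent copies of the supremum in Lemma 3. The pair contributes at most

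$$
C\exp\Big(N\big[-c(s^4+\chi^2)+\lambda^2\kappa s^2+\lambda\kappa\chi\big]\Big)\le C\exp(C\kappa^2N).
$$

On the event $|g|>N$, use $V_t\le3\sqrt N|h|$. This event contributes at most $e^{CN}\,\mathbb P(|g|>N)\le C$. ∎

The next lemma removes the weight matrix. It rests on the following published result.

**Prior work** (Gordon, 1985, Theorem 1.1; see also Gordon, 1988). *Let $G\in\mathbb R^{N\times N}$, $g,h'\in\mathbb R^N$ and $g_0\in\mathbb R$ have independent standard normal entries. Let $I$ be a compact metric space and $P\subset\mathbb R^N$ a compact set. Let $i\mapsto\xi_i\in\mathbb R^N$ and $\psi:I\times P\to\mathbb R$ be continuous. Then*

$$
\max_{i\in I}\min_{p\in P}\big[p\cdot G\xi_i+g_0|p||\xi_i|+\psi(i,p)\big]
$$

*is stochastically dominated by*

$$
\max_{i\in I}\min_{p\in P}\big[|\xi_i|\,g\cdot p+|p|\,h'\cdot\xi_i+\psi(i,p)\big].
$$

Gordon's hypotheses hold because the covariance of the first process exceeds that of the second by $(|p||p'|-p\cdot p')(|\xi||\xi'|-\xi\cdot\xi')$. This is nonnegative and vanishes when $\xi=\xi'$.

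**Lemma 5** (Removing the weights). *For every nonempty compact $T\subset\mathbb R^N\times\mathbb R$, bounded continuous $V$, and $t\ge0$,*

$$
\mathbb E\sup_{(\xi,a)\in T}\exp\Big(a+V_t\Big(\frac{G\xi}{\sqrt N}\Big)\Big)
\le\mathbb E\sup_{(\xi,a)\in T}\exp\Big(a+th'\cdot\xi-\frac{t^2|\xi|^2}2+V_t\Big(\frac{|\xi|g}{\sqrt N}\Big)\Big).
$$

*Proof.* Apply Gordon's inequality with indices $(\xi,a,y)\in T\times\{|y|\le\varrho\}$, with $P=\{|p|=t\}$, and with

$$
\psi=a-\tfrac12t^2|\xi|^2+V(y)-\sqrt N\,p\cdot y .
$$

Use $\min_{|p|=t}p\cdot v=-t|v|$, take exponential moments, and let $\varrho\to\infty$ by monotone convergence. This shows that the right side of the lemma is at least

$$
\mathbb E\sup_{(\xi,a)\in T}\exp\Big(a+tg_0|\xi|-\frac{t^2|\xi|^2}2+V_t\Big(\frac{G\xi}{\sqrt N}\Big)\Big).
$$

Moving the expectation over $g_0$ inside the supremum can only decrease this quantity, and gives the left side. ∎

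### 3.3 All layers

**Theorem 2** (The last layers control the response). *Under the uniform-phase initialization, the following holds with probability at least $1-e^{-\sqrt N}$. For all admissible $k$, all parameters $\theta$, and all inputs $\tilde x,x'$,*

$$
\frac{|f_\theta(\tilde x)-f(x')|}{\sqrt N}+\frac{|\tilde x_L-x'_L|^2}N\le C\Big(\frac1k+\sum_{\ell=L-k+1}^{L+1}\varepsilon_\ell(\theta)\Big).
$$

*Here $\tilde x_L$ and $x'_L$ are the last hidden activations of $f_\theta$ at $\tilde x$ and of $f$ at $x'$.*

*Proof.* Fix a reference input $x$ and an admissible $k$. Relabel the last $k$ hidden layers $1,\dots,k$, and put $\xi_j=\sqrt2\,\delta_j$. By (1),

$$
\xi_j=q_j\big(G_j\xi_{j-1}/\sqrt N+u_j\big),\qquad q_j(y)=\sqrt2(\sigma(z_j+y)-\sigma(z_j)).
$$

By Lemma 1, all the $q_j$ and $G_j$ are independent. A *trajectory* is a solution of this recursion with $|\xi_0|\le3\sqrt N$ and all $u_j\in[-\pi,\pi]^N$. Every trajectory satisfies $|\xi_j|\le3\sqrt N$. Every pair $(\theta,\tilde x)$ produces a trajectory, and reducing its shifts modulo $2\pi$ does not increase their norms.

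Put $\kappa_j=2/(j+1)$. Define a discounted cost by $U_0=0$ and $U_j=(1-\kappa_j)(U_{j-1}+|u_j|)$. With $h$ an independent standard Gaussian vector, let

$$
S_j(h)=\sup_{\text{trajectories}}\big[\lambda h\cdot\xi_j-\tfrac38\lambda^2|\xi_j|^2-\lambda\sqrt N\,U_j\big],\qquad m_j=\log\mathbb Ee^{S_j(h)}<\infty .
$$

*Step 1: a recursion for $m_j$.* Write $\kappa=\kappa_j$ and $t=(1-\kappa)\lambda$. Let $V$ be as in Lemma 4, built from $h$ and $q_j$. Taking the supremum over $u_j$ first gives

$$
S_j(h)\le\sup\big[V_t(G_j\xi_{j-1}/\sqrt N)-t\sqrt N\,U_{j-1}\big].
$$

Condition on $V$ and on the earlier layers, and apply Lemma 5. With $\xi=\xi_{j-1}$ and $s=|\xi|/\sqrt N$, the resulting exponent equals

$$
(1-\kappa)\big[\lambda h'\cdot\xi-\tfrac38\lambda^2|\xi|^2-\lambda\sqrt N\,U_{j-1}\big]
+V_t(sg)-\lambda^2Ns^2\Big[\frac{(1-\kappa)^2}2-\frac{3(1-\kappa)}8\Big].
$$

The last bracket is at least $1/8-\kappa$. Hence the exponent is at most

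$$
(1-\kappa)S_{j-1}(h')+\sup_{0\le s\le3}\big[V_t(sg)-\lambda^2(\tfrac18-\kappa)Ns^2\big].
$$

The two summands are independent. Jensen's inequality for the first and Lemma 4 for the second give

$$
m_j\le(1-\kappa_j)m_{j-1}+C\kappa_j^2N+C\log N . \tag{8}
$$

*Step 2: solving the recursion.* Multiplying (8) by $j(j+1)$ gives

$$
j(j+1)m_j\le(j-1)j\,m_{j-1}+C(N+j^2\log N).
$$

Summing over $j\le k$ and using admissibility,

$$
m_k\le C(N/k+k\log N)\le CN/k . \tag{9}
$$

*Step 3: reading off the bound.* Now let $h$ be the Gaussian vector with $W_{L+1}=\sqrt{2/N}\,h^\top$, so that $W_{L+1}\delta_L=h\cdot\xi_k/\sqrt N$. Each of the variables

$$
e^{S_k(h)},\qquad e^{S_k(-h)},\qquad \mathbb E_he^{S_k(h)}
$$

has mean $e^{m_k}$. The third is at least $\sup\exp(\lambda^2|\xi_k|^2/8-\lambda\sqrt NU_k)$.

By Markov's inequality, all three are at most $e^{m_k+3N/k}$, except with probability $3e^{-3N/k}$. The third then bounds $|\xi_k|^2$, and the first two bound $|h\cdot\xi_k|$ in terms of $|\xi_k|^2$. Since $U_k\le\sum_j|u_j|$, every trajectory satisfies

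$$
|\xi_k|^2+|h\cdot\xi_k|\le C\Big(\frac Nk+\sqrt N\sum_{j=1}^k|u_j|\Big).
$$

Adding the output shift and using (2) proves the theorem for $x'=x$. For general $x'$, apply the same bound to the unperturbed network at $x'$ and use the triangle inequality. The total failure probability over admissible $k$ is at most $3\sqrt Ne^{-3\sqrt N}\le e^{-\sqrt N}$. ∎

Together, Theorems 1 and 2 give the correct order of the response. For a fixed input $x$, let

$$
\Gamma(\varepsilon)=\mathbb E\sup_\theta|f_\theta(x)-f(x)|,
$$

where $\theta$ ranges over parameters with the input layer unchanged and $\varepsilon_\ell(\theta)\le\varepsilon$ for $1\le\ell\le L+1$.

**Theorem 3** (Square-root law). *There is $N_0$, depending only on $\sigma$, such that under the uniform-phase initialization, for all $N\ge N_0$, all $L\ge1$ and all $(\log N)/N\le\varepsilon\le1$,*

$$
c\sqrt N\min\{L\varepsilon,\sqrt\varepsilon\}\le\Gamma(\varepsilon)\le C\sqrt N\min\{L\varepsilon,\sqrt\varepsilon\}.
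$$

*Proof of the upper bound.* Corollary 1(b) gives $\Gamma(\varepsilon)\le\sqrt{2N}(L+1)\varepsilon$, which suffices if $L\le\varepsilon^{-1/2}$.

Otherwise $k=\lfloor\varepsilon^{-1/2}\rfloor$ is admissible, and on the event of Theorem 2 the supremum is at most $C\sqrt{N\varepsilon}$. It is always at most $\sqrt N(2|W_{L+1}|+1)$. By Cauchy–Schwarz, the complementary event contributes at most $C\sqrt Ne^{-\sqrt N/2}\le C\sqrt{N\varepsilon}$. ∎

The lower bound is attained by one normalized gradient step on the biases of the last $\min\{L,\lfloor\varepsilon^{-1/2}\rfloor\}$ hidden layers. Appendix A gives the proof. Thus, on the scale of the expected worst case, no optimizer confined to these parameters beats that single step by more than a constant factor.

## 4 Consequences for training

### 4.1 Stable gradients do not stay stable

Let $\mathcal L(\theta)$ be a $C^2$ function of the predictions $f_\theta(x^{(1)}),\dots,f_\theta(x^{(n)})$ that is 1-Lipschitz in their maximum norm. The mean logistic loss is an example. Let $\theta(t)$ follow the gradient flow $\dot\theta=-\nabla\mathcal L$ on all parameters, starting from the uniform-phase initialization.

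**Corollary 2** (Gradient decay). *On the event of Theorem 2, the following holds for all data, all such losses and all admissible $k$. Put $T_k=1/(k^2\sqrt N)$. For every $T\ge T_k$ up to which the flow exists,*

$$
\frac1T\int_0^T|\nabla\mathcal L(\theta(t))|^2\,dt\le CNk .
$$

*Moreover, up to time $T_k$ the flow stays within Euclidean distance $Ck^{-3/2}$ of the initialization.*

*Proof.* For any time $T$, let $D=\mathcal L(\theta(0))-\mathcal L(\theta(T))=\int_0^T|\nabla\mathcal L|^2dt$. Cauchy–Schwarz gives $|\theta(T)-\theta(0)|^2\le TD$, and hence $\sum_{\ell>L-k}\varepsilon_\ell\le2\sqrt{kTD}$. By Theorem 2,

$$
D\le C\sqrt N\big(1/k+\sqrt{kTD}\big),\qquad\text{so}\qquad D\le C\big(\sqrt N/k+NkT\big).
$$

For $T\ge T_k$, this gives $D/T\le CNk$. For $T\le T_k$, it gives $TD\le Ck^{-3}$. ∎

For comparison, the hidden layers contribute $\sum_{\ell=1}^L|\gamma_\ell|^2(1+|x_{\ell-1}|^2)$ to $|\nabla_\theta f(x)|^2$ at initialization. By (4), $\operatorname{Var}|\gamma_\ell|^2\le(1+C/N)^L-1$. By Lemma 1, $|x_{\ell-1}|^2/N$ concentrates at the mean of $\sigma^2$. So for $L=o(N)$ the sum is of order $NL$ with probability tending to one. For sine it is $(1+o(1))NL/2$ in probability.

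Now take $\mathcal L=-f_\theta(x)$ and an admissible $k$ with $1\ll k\ll L\ll N$. The squared gradient starts at order at least $NL$. Its time average falls to a fraction $O(k/L)$ of that value while the entire parameter vector moves by only $O(k^{-3/2})$.

### 4.2 Output scale and effective depth

Suppose the model is $\alpha f$, and training must change some prediction by $\Delta$. Let $C$ be the constant of Theorem 2, and put

$$
k=\lceil2C\alpha\sqrt N/\Delta\rceil .
$$

If $k$ is admissible, Theorem 2 forces $\sum_{\ell>L-k}\varepsilon_\ell\ge1/k$. One of the last $k+1$ layers must therefore move by at least $1/(k(k+1))$, however many layers precede them and however those are trained.

KCL26 ask whether the last-layer scaling of $\mu$P, which here is $\alpha=N^{-1/2}$, is necessary. Our bound identifies a cost of that scaling. For constant $\Delta$ it makes $k$ constant, so one of a bounded number of final layers must move by order one. If every layer moves by at most $1/L$, with $L\le N/\log N$, the predictions change by only $O(L^{-1/2})$. The linearization predicts a change of order one.

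Similarly, Chizat and Netrapalli (2024) derive a scaling for ReLU networks from an infinitesimal step. In our notation it is $\alpha=\sqrt{L/N}$, with layers moving at speed $L^{-3/2}$. For our activations and $L^{3/2}\le N/\log N$, movements of size $L^{-3/2}$ change the predictions by only $O(L^{-1/4})$.

## 5 Conclusion

Uniform phases give more than independent Jacobian factors. They make the linearized network an upper bound, in increasing convex order, for the worst-case response at every width, depth and radius. With Gaussian weights, that bound has the right order until the depth reaches $\varepsilon^{-1/2}$, after which the response saturates. Exact gradient stability therefore prevents blowup, but it does not let training spread a finite change evenly over arbitrarily many layers.

The saturation results have a limited range. The discretization in Lemma 4 costs $\log N$ per layer, which restricts Theorem 2 to $k\le\sqrt{N/\log N}$ and Theorem 3 to $\varepsilon\ge(\log N)/N$. For the unit-variance moment matching of KCL26, Section 4.2 thus covers output changes $\Delta\ge C\sqrt{\log N}$, but not $\Delta$ of order one. We leave open the removal of this factor and the extension to nonperiodic activations.

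## Appendix A: Proof of the lower bound in Theorem 3

Let $k=\min\{L,\lfloor\varepsilon^{-1/2}\rfloor\}$, which is admissible. We will choose a large constant $K\ge2$, then a small constant $\eta\le1/K$, and finally $N_0$. The constants $C$ below do not depend on $K$ or $\eta$. Put $r=\eta\varepsilon\sqrt N$, so that

$$
k^2r\le\eta\sqrt N,\qquad kr\ge\tfrac12\eta\sqrt N\min\{L\varepsilon,\sqrt\varepsilon\}. \tag{10}
$$

It suffices to increase the output by $kr/2$ with probability at least $1/4$. Relabel the last $k$ hidden layers $1,\dots,k$.

**Conditioning on the backward pass.** Let $\mathcal G$ be generated by $z_1,\dots,z_k$ modulo $2\pi$ and by the vectors $h_0,\dots,h_k$ of (4). Consider the $\mathcal G$-measurable event that, for all $1\le j\le k$,

$$
\tfrac12\le|\gamma_j|\le2,\qquad \sum_i\beta_{j,i}^4\le\frac CN,\qquad |\beta_j\cdot\sigma''(z_j)|\le C\sqrt{\log N},\qquad \frac2N|\sigma'(z_j)|^2\le1+\frac Ck .
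$$

By (4), the sequence $|\gamma_j|^2$, read backward, is a martingale with mean one and variance $O(k/N)$. Doob's inequality shows that the first condition fails with probability $O(k/N)$.

The other three conditions then follow from Chebyshev's inequality for $\sum_ih_{j,i}^4$, the Gaussian tail bound for $h_j\cdot\sigma''(z_j)$, and Hoeffding's inequality with $\sqrt{\log N/N}\le1/k$. Each of these bounds fails with probability $O(1/N)$ per layer. So the event has probability at least $1/2$ for large $N$.

We work conditionally on $\mathcal G$, on this event. Hölder's inequality gives

$$
\sum_i|\beta_{j,i}|^m\le CN^{1-m/2}\quad(1\le m\le4),\qquad\text{and also}\quad |e_{j,i}|\le C|\beta_{j,i}|. \tag{11}
$$

The backward pass reveals $G_j$ only through $h_{j-1}=G_j^\top e_j$. By Gaussian conditioning, as in Bolthausen (2014), we may write

$$
G_j=e_jh_{j-1}^\top+(I-e_je_j^\top)\tilde G_j,
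$$

where the $\tilde G_j$ are independent standard Gaussian matrices, independent of $\mathcal G$.

**The perturbation.** Change only the biases of these $k$ layers, by $u_j=re_j/|\gamma_j|$. This is allowed because $|u_j|\le2r\le\varepsilon\sqrt N$. Put

$$
a_j=\beta_j\cdot\delta_j,\qquad s_j=\sqrt{2/N}\,|\delta_j|.
$$

Then $a_0=s_0=0$, and $a_k$ is the change in output. The change in preactivation $j$ is

$$
y=s_{j-1}g+te_j,\qquad t=\frac{a_{j-1}+r}{|\gamma_j|}-s_{j-1}\,e_j\cdot g,
$$

where $g$ is standard Gaussian and independent of the earlier steps. In particular, $\gamma_j\cdot y=a_{j-1}+r$.

Let $\tau$ be the first $j$ with $s_j^2>Kk^3r^2/N$ or $|a_j|>2kr$, and let $\tau=k$ if there is none. Consider a step $j\le\tau$, and condition on the earlier steps. Write $s=s_{j-1}$ and drop the index $j$ from $z,\beta,e$. Take $N_0$ large enough that $Kk\le N$. By (10),

$$
s^2\le\frac\eta k,\qquad s^2\le\frac{K\eta kr}{\sqrt N},\qquad s\le kr,\qquad \mathbb Et^2\le Ck^2r^2 . \tag{12}
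$$

**One step.** Suppose the functions $\rho_i$ satisfy $\rho_i(0)=\rho_i'(0)=0$, and their derivatives of orders two to four are bounded by $C$. Then:

- $\rho_i(sg_i)$ has mean $s^2\rho_i''(0)/2+O(s^4)$ and variance $O(s^4)$;
- $\rho_i'(sg_i)$ has mean $O(s^2)$ and variance $O(s^2)$.

Expand $\rho_i(y_i)$ about $sg_i$, and apply Cauchy–Schwarz to the linear term. For any fixed vector $w$, this gives

$$
\mathbb E\Big|\sum_iw_i\big(\rho_i(y_i)-\rho_i(sg_i)\big)\Big|
\le Ckr\Big(s^2\sum_i|w_ie_i|+s\,|w\odot e|\Big)+Ck^2r^2\sum_i|w_i|e_i^2 . \tag{13}
$$

First take $\rho_i(y)=\sigma(z_i+y)-\sigma(z_i)-\sigma'(z_i)y$ and $w=\beta$. Then $\sum_iw_i\rho_i(y_i)=a_j-a_{j-1}-r$. By (10)–(13) and admissibility,

$$
\mathbb E|a_j-a_{j-1}-r|\le C\Big(s^2\sqrt{\log N}+s^4\sqrt N+krs^2+\frac{k^2r^2}{\sqrt N}\Big)\le CK\eta r . \tag{14}
$$

Next take $\rho_i(y)=(\sigma(z_i+y)-\sigma(z_i))^2$ and $w_i=2/N$. Then $\sum_iw_i\rho_i(y_i)=s_j^2$, and

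$$
\mathbb Es_j^2\le\Big(1+\frac Ck\Big)s^2+C\Big(s^4+\frac{krs^2}{\sqrt N}+\frac{k^2r^2}N\Big)\le\Big(1+\frac Ck\Big)s^2+\frac{Ck^2r^2}N . \tag{15}
$$

**Summing the steps.** Iterating (15) for the stopped process gives $\mathbb Es_\tau^2\le Ck^3r^2/N$. By Markov's inequality and (14),

$$
\mathbb P\Big(s_\tau^2>\frac{Kk^3r^2}N\Big)\le\frac CK,\qquad
\mathbb P\Big(\sum_{j\le\tau}|a_j-a_{j-1}-r|>\frac{kr}2\Big)\le CK\eta .
$$

Choose $K$ and then $\eta$ so that both probabilities are at most $1/4$. Outside these two events, neither stopping condition holds at $\tau$. Hence $\tau=k$ and $a_k\ge kr/2$.

This has conditional probability at least $1/2$, and so unconditional probability at least $1/4$. Therefore $\Gamma(\varepsilon)\ge kr/8$, and (10) completes the proof. ∎
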